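# SHARP PROBABILITY BOUNDS FOR EKELAND'S PRINCIPLE IN SET OPTIMIZATION WITH INDEPENDENTLY SAMPLED JOB LISTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational principle of Bao and Soubeyran yields a city that is worthwhile to reach and from which every further move is blocked by some job. We determine how probable this obstruction can be made when a worker compares $s$ jobs drawn at home with $r$ jobs drawn in another city, all draws being independent. We assume countable job lists, a directional closedness condition, and sampled forms of their transitivity, boundedness, completeness and semicontinuity conditions. The largest blocking probability that can then be guaranteed is $\theta_*=\frac{s}{r+s}\left(\frac{r}{r+s}\right)^{r/s}$. For each level $0<\theta\le\theta_*$ we find the best guaranteed probability that the move to such a trap is worthwhile. For $r=s$ it is $\frac14(1+\sqrt{1-4\theta})^2$. For $r=s$ we also show that allowing finitely many moves cannot raise the guarantee per move above $\frac13(1+2\sqrt{1-3\theta})$. When $\theta\le1/20$ this constant is attained, up to arbitrarily small losses in the probability and in the cost of leaving the trap.

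**Keywords.** Set-less relations; Domination structures; Variational principles; Nontransitive dice; Changing jobs.

**2020 Mathematics Subject Classification.** 49J53, 90C29, 60E15.

## 1. INTRODUCTION

In set optimization two decisions are compared through their entire image sets. Let $(X,q)$ be a quasimetric space, let $F:X\rightrightarrows Y$ take values in a real linear space, let $\mathscr D$ be a domination structure, and let $k\in Y\setminus\{0\}$. A move from $x$ to $u$ is called *worthwhile* if

$$F(x)\subseteq F(u)+q(x,u)k+\mathscr D(x).$$

Bao and Soubeyran [2, Theorem 3.1] gave conditions under which one worthwhile move leads from a given point to a *trap*, a point from which no change is worthwhile. In their application $x$ is a city and $F(x)$ lists the pains of its jobs. The worker does not know which job he will get, and in [2, Remark 4.1] the trap property is justified by the fact that each departure fails to be worthwhile with "some probability (even small)".

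Our objective is to find how far "some probability" can be improved. Suppose that the worker applies the above test to $s$ jobs drawn in his own city and $r$ jobs drawn in the other one, all independently. Call a city a $\theta$-*trap* if each departure from it fails the test with probability at least $\theta$. Under the standing assumptions (H1)–(H4) of Section 3, the answer is as follows.

1. A $\theta$-trap is guaranteed to exist exactly when $\theta\le\theta_*:=\max_{0\le p\le1}p^r(1-p^s)$.
2. Let $0<\theta\le\theta_*$, and let $p_-\le p_+$ be the solutions of $p^r(1-p^s)=\theta$ in $(0,1)$. Unless the initial city is already a $\theta$-trap, the move to a suitable one is worthwhile with probability at least $p_+^s(1-p_-^r)$. No larger constant is valid.
3. For $r=s$ and $\theta\le 1/4$, finitely many moves cannot guarantee more than $\frac13(1+2\sqrt{1-3\theta})$ per move. For $\theta\le1/20$ every smaller probability can be guaranteed, provided that the cost of leaving the trap is multiplied by any factor greater than one.

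For instance, when $r=s$ the best blocking probability is $1/4$. At this level one move can be guaranteed with probability $1/4$ and no more, while several moves can never be guaranteed with probability above $2/3$ each.

Ekeland's principle [5] has been extended to set relations in [7, 8, 10], and versions for domination structures that postdate [2] appear in [1, 4]. These results concern deterministic comparisons. On the probabilistic side, the closest work is on nontransitive dice. The least winning probability in a cycle of independent real random variables is below $3/4$ and can approach it; see Usiskin [14], Trybuła [13] and Komisarski [9]. Trybuła [12] described all possible winning probabilities for three variables; see [15] for longer cycles. Thus statement 1 is classical when $X$ is finite, $Y=\mathbb R$ and $r=s$. To our knowledge, the variational principle in statement 2 and both halves of statement 3 are new.

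We use Gerstewitz's scalarization [6] and, as in [2], a Picard sequence of the type introduced in [3]. The quantile argument and the two-valued examples adapt the classical arguments for dice. The recursion in Proposition 3.2 and the constant $r^r/(r+1)^{r+1}$ are also familiar from Shearer's work on the local lemma [11]. The main difficulty is that being worthwhile with high probability is not a transitive relation. We therefore need estimates that are uniform over chains of any length and do not rely on a total order.

Section 2 introduces sampled lists and the constants. Section 3 contains the variational principles and the examples showing their optimality. Section 4 returns to changing jobs.

## 2. BASIC DEFINITIONS AND PRELIMINARIES

We keep the terminology of [2].

**Definition 2.1. (quasimetric spaces).** A QUASIMETRIC on $X$ is a function $q:X\times X\to[0,\infty)$ that satisfies the triangle inequality and vanishes exactly on the diagonal. A point $x_*$ is a FORWARD-LIMIT of $\{x_n\}$ if $q(x_n,x_*)\to0$. The sequence is FORWARD-CAUCHY if $\sup_{n'>n}q(x_n,x_{n'})\to0$. This holds whenever $\sum_nq(x_n,x_{n+1})<\infty$.

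**Definition 2.2. (domination structures).** A map $\mathscr D:X\rightrightarrows Y$ is a DOMINATION STRUCTURE if $0\in\mathscr D(x)$ and $\mathscr D(x)+\mathscr D(x)\subseteq\mathscr D(x)$ for all $x$. A set $C\subseteq Y$ is $k$-VECTORIALLY CLOSED if $y\in C$ whenever $y+t_nk\in C$ for some nonnegative numbers $t_n\to0$.

**Definition 2.3. (sampled lists).** Let $(J,\mathbb P)$ be a probability space of job labels. A FAMILY OF JOB LISTS is a map $F:X\times J\rightrightarrows Y$ with nonempty values such that each $F(x,\cdot)$ takes at most countably many values, each on a measurable set. For a tuple $\mathbf j=(j_1,\dots,j_n)$, put $F(x,\mathbf j):=\bigcup_\nu F(x,j_\nu)$.

Fix integers $r,s\ge1$. Let $\mathbf i\in J^s$ and $\mathbf j\in J^r$ consist of $s+r$ independent labels with law $\mathbb P$. The BLOCKING PROBABILITIES are

$$\beta(x,u;t):=\mathbb P\{F(x,\mathbf i)\not\subseteq F(u,\mathbf j)+tk+\mathscr D(x)\},\qquad \beta(x,u):=\beta(x,u;q(x,u)).$$

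Thus the move from $x$ to $u$ is worthwhile with probability $1-\beta(x,u)$. Countability ensures that all events below are measurable. With $J=[0,1]$, each city may have its own discrete distribution of jobs.

**Definition 2.4. (traps and chains).** Let $\theta>0$ and $\lambda\ge1$.

(i) A point $x$ is a $(\theta,\lambda)$-TRAP if $\beta(x,u;\lambda q(x,u))\ge\theta$ for all $u\ne x$. For $\lambda=1$ we call it a $\theta$-TRAP.

(ii) A $\theta$-CHAIN from $z_0$ to $z_n$, where $n\ge1$, consists of points $z_0,\dots,z_n$ and numbers $t_0,\dots,t_{n-1}>0$ with $\beta(z_\nu,z_{\nu+1};t_\nu)<\theta$ for all $\nu<n$. Its GAIN is $t_0+\dots+t_{n-1}$.

The function $\psi(p):=p^r(1-p^s)$ increases on $[0,p_*]$ and decreases on $[p_*,1]$, where $p_*:=(r/(r+s))^{1/s}$. Its maximum is

$$\theta_*=\psi(p_*)=\frac{s}{r+s}\Big(\frac{r}{r+s}\Big)^{r/s}.$$

For $0<\theta\le\theta_*$, let $p_-\le p_+$ be the solutions of $\psi(p)=\theta$ in $(0,1)$, and put

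$$a(\theta):=p_+^s(1-p_-^r).$$

If $r=s$, then $\theta_*=1/4$ and $a(\theta)=\frac14(1+\sqrt{1-4\theta})^2$. In this case we also use

$$\gamma(\theta):=\tfrac23\big(1-\sqrt{1-3\theta}\big),$$

the smaller solution of $\gamma-\frac34\gamma^2=\theta$.

Finally, for a nonempty set $A\subseteq Y$, Gerstewitz's function is $\varphi_{k,A}(y):=\inf\{t\in\mathbb R: y\in tk-A\}$. Directly from this formula,

$$\varphi_{k,A}(y+tk+d)\ge\varphi_{k,A}(y)+t\quad\text{whenever }A+d\subseteq A. \tag{2.1}$$

We replace the marginal function of [2] by one of its quantiles:

$$m(x,j):=\inf_{y\in F(x,j)}\varphi_{k,A}(y),\qquad v(x):=\sup\{c\in\mathbb R:\mathbb P\{m(x,\cdot)\ge c\}\ge p_*\}.$$

## 3. EKELAND'S VARIATIONAL PRINCIPLE AND ITS OPTIMALITY

Fix $x_0\in X$ and $\theta>0$. Let $X_0$ consist of $x_0$ and the endpoints of all $\theta$-chains from $x_0$. The standing assumptions are the following.

**(H1) (closedness)** For all $x,u,j$, one has $\mathscr D(x)+[0,\infty)k\subseteq\mathscr D(x)$, and $F(u,j)+\mathscr D(x)$ is $k$-vectorially closed.

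**(H2) (transitivity)** If $\beta(x,u;t)<\theta$ for some $t>0$, then $\mathscr D(u)\subseteq\mathscr D(x)$.

**(H3) (boundedness)** $A+\mathscr D(x_0)\subseteq A$, $v(x_0)<+\infty$, and $v$ is bounded from below on $X_0$.

**(H4) (completeness and lower semicontinuity)** Let $x_0,x_1,\dots$ be a forward-Cauchy sequence in which each term is joined to the next by a $\theta$-chain. Then it has a forward-limit $x_*$ such that $\mathscr D(x_*)\subseteq\mathscr D(x_n)$ for all $n$ and, for every $\varepsilon>0$,

$$\pi_n(\varepsilon):=\mathbb P\{j: F(x_n,j)\not\subseteq F(x_*,j)-\varepsilon k+\mathscr D(x_n)\}\longrightarrow0.$$

Finite unions of $k$-vectorially closed sets are $k$-vectorially closed. Hence (H1) gives, for every $B\subseteq Y$,

$$B\subseteq F(u,\mathbf j)+tk+\mathscr D(x)\iff B\subseteq F(u,\mathbf j)+t'k+\mathscr D(x)\ \text{ for all }t'<t. \tag{3.1}$$

In particular, $\beta(x,u;\cdot)$ is nondecreasing and left-continuous. By (H2), the domination sets decrease along every $\theta$-chain.

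We begin with two estimates for chains.

**Proposition 3.1.** *Let (H1)–(H3) hold with $\theta\le\theta_*$. If a $\theta$-chain of gain $T$ leads from $x\in X_0$ to $u$, then $v(u)+T\le v(x)$. In particular, $v$ is finite on $X_0$.*

*Proof.* It suffices to treat one step, so let $\beta(x,u;T)<\theta$. If the claim fails, choose a real $c$ with $v(x)-T<c<v(u)$.

With probability at least $p_*^r$, all $r$ jobs drawn in $u$ satisfy $m(u,j)\ge c$. Since $\mathscr D(x)\subseteq\mathscr D(x_0)$, (2.1) then gives $\varphi_{k,A}\ge c+T$ on $F(u,\mathbf j)+Tk+\mathscr D(x)$. Independently, with probability at least $1-p_*^s$, the set $F(x,\mathbf i)$ contains a point at which $\varphi_{k,A}<c+T$. Thus $\beta(x,u;T)\ge\psi(p_*)\ge\theta$, a contradiction. $\square$

**Proposition 3.2.** *Let (H1) and (H2) hold with $\theta\le\theta_*$. If $z_0,\dots,z_n$ is a $\theta$-chain of gain $T$, then $\beta(z_0,z_n;T)\le1-a(\theta)$.*

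*Proof.* We have $\theta\le1-p_+^s\le1-a(\theta)$, which settles the case $n=1$. Let $n\ge2$. For $\mathbf j\in J^r$ and $0\le\nu<n$, set

$$C_\nu:=F(z_n,\mathbf j)+(t_\nu+\dots+t_{n-1})k+\mathscr D(z_\nu),\qquad p_\nu=p_\nu(\mathbf j):=\mathbb P\{i:F(z_\nu,i)\subseteq C_\nu\}.$$

For $\nu\le n-2$ we have $C_{\nu+1}+t_\nu k+\mathscr D(z_\nu)\subseteq C_\nu$. The step from $z_\nu$ to $z_{\nu+1}$ is therefore blocked whenever the sample in $z_{\nu+1}$ is contained in $C_{\nu+1}$ and the sample in $z_\nu$ is not contained in $C_\nu$. So $(1-p_\nu^s)p_{\nu+1}^r<\theta$ for every fixed $\mathbf j$.

Since $\psi\ge\theta$ on $[p_-,p_+]$, for $p$ in this interval $p_{\nu+1}\ge p$ forces $p_\nu\ge p$. Consequently,

$$p\in[p_-,p_+]\ \text{ and }\ p_{n-1}\ge p\quad\Longrightarrow\quad p_1\ge p. \tag{3.2}$$

Let $G(\mathbf i)$ be the conditional probability that the first step is blocked, given the sample $\mathbf i$ in $z_0$. Let $H(\mathbf j):=1-p_{n-1}(\mathbf j)^s$, the conditional probability that the last step is blocked, given the sample $\mathbf j$ in $z_n$. These variables are independent, and both have mean less than $\theta$.

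Suppose that the direct move is blocked, that is, $F(z_0,\mathbf i)\not\subseteq C_0$. Then $G(\mathbf i)\ge p_1(\mathbf j)^r$. By (3.2), there are three possibilities:

- if $p_{n-1}\ge p_+$, then $G\ge g:=p_+^r$;
- if $p_{n-1}\le p_-$, then $H\ge h:=1-p_-^s$;
- otherwise, $GH\ge\psi(p_{n-1})\ge\theta$.

Put $\xi:=\mathbb P\{G\ge g\}$ and $\eta:=\mathbb P\{H\ge h\}$. Markov's inequality gives $\xi\le\xi_0:=\theta/g=1-p_+^s$ and $\eta\le\eta_0:=\theta/h=p_-^r$. Together with independence, it also gives

$$\mathbb P\{G<g,\ H<h,\ GH\ge\theta\}\le\frac{\mathbb E[G;\,G<g]\ \mathbb E[H;\,H<h]}{\theta}\le\frac{(\theta-g\xi)(\theta-h\eta)}{\theta}.$$

Therefore

$$\beta(z_0,z_n;T)\le1-(1-\xi)(1-\eta)+\theta\Big(1-\frac{\xi}{\xi_0}\Big)\Big(1-\frac{\eta}{\eta_0}\Big).$$

The right side is affine in each variable, so its maximum on $[0,\xi_0]\times[0,\eta_0]$ is attained at a corner. The corner values are $\theta$, $\xi_0$, $\eta_0$ and $1-(1-\xi_0)(1-\eta_0)=1-a(\theta)$. The last is the largest. $\square$

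We can now prove the variational principle.

**Theorem 3.1. (EVP with sampled lists).** *Let $0<\theta\le\theta_*$ and let (H1)–(H4) hold. Then there is $x_*\in X$ such that*

(i) *either $x_*=x_0$ or $1-\beta(x_0,x_*)\ge a(\theta)$;*

(ii) *$\beta(x_*,u)\ge\theta$ for every $u\in X\setminus\{x_*\}$.*

*Proof.* For $x\in X_0$, let $S(x)$ consist of $x$ and of those $u$ that, for every $\varepsilon>0$, can be reached from $x$ by a $\theta$-chain of gain at least $q(x,u)-\varepsilon$. Concatenation of chains, the triangle inequality and Proposition 3.1 give

$$u\in S(x)\quad\Longrightarrow\quad S(u)\subseteq S(x)\ \text{ and }\ v(u)+q(x,u)\le v(x). \tag{3.3}$$

Starting from $x_0$, and as long as $S(x_n)\ne\{x_n\}$, choose $x_{n+1}\in S(x_n)\setminus\{x_n\}$ with

$$v(x_{n+1})\le\inf_{S(x_n)}v+2^{-n}. \tag{3.4}$$

Proposition 3.2 and left-continuity yield $\beta(x_0,x_n)\le1-a(\theta)$ for $n\ge1$. If the construction stops at $x_n$, this point satisfies (i). It also satisfies (ii), because $\beta(x_n,u)<\theta$ implies $u\in S(x_n)$.

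Otherwise $\sum_nq(x_n,x_{n+1})<\infty$ by (3.3) and (H3). Let $x_*$ be given by (H4). Outside an event of probability at most $s\pi_n(\varepsilon)$ we have

$$F(x_n,\mathbf i)\subseteq F(x_*,\mathbf i)-\varepsilon k+\mathscr D(x_n),$$

and the same holds for $\mathbf j$ with $r$ in place of $s$. Since $\mathscr D(x_*)\subseteq\mathscr D(x_n)\subseteq\mathscr D(x_0)$, it follows that

$$\beta(x_0,x_*;t-\varepsilon)\le\beta(x_0,x_n;t)+r\pi_n(\varepsilon), \tag{3.5}$$

$$\beta(x_n,u;t-\varepsilon)\le\beta(x_*,u;t)+s\pi_n(\varepsilon). \tag{3.6}$$

Take $t=q(x_0,x_n)$ in (3.5). For large $n$ this is at least $q(x_0,x_*)-\varepsilon$, so $\beta(x_0,x_*;q(x_0,x_*)-2\varepsilon)\le1-a(\theta)$. Letting $\varepsilon\downarrow0$ proves (i).

Suppose that $\beta(x_*,u)<\theta$ with $d:=q(x_*,u)>0$, and let $0<\varepsilon<d$. By (3.6), for all large $n$ the step from $x_n$ to $u$ is a $\theta$-chain of gain $d-\varepsilon$. Proposition 3.1 gives

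$$v(u)<\lim_nv(x_n). \tag{3.7}$$

Now fix $N$. Appending this step to a suitable chain from $x_N$ to $x_n$ produces a chain of gain at least

$$q(x_N,x_n)+d-2\varepsilon\ge q(x_N,u)-q(x_n,x_*)-2\varepsilon.$$

As $\varepsilon$ is arbitrary and $q(x_n,x_*)\to0$, we get $u\in S(x_N)$. By (3.4), $v(u)\ge v(x_{N+1})-2^{-N}$ for every $N$, which contradicts (3.7). $\square$

The next theorem shows that neither constant can be improved. By a *scalar problem* we mean one with $Y=\mathbb R$, $k=1$, $A=\mathscr D(x)=\mathbb R_+$ and singleton values $F(x,j)$. In such a problem a move is worthwhile exactly when

$$\min F(u,\mathbf j)+q(x,u)\le\min F(x,\mathbf i).$$

**Theorem 3.2. (optimality of the constants).** *For all $r,s\ge1$ the following hold.*

(i) *If $\theta>\theta_*$, there is a problem without any $\theta$-trap.*

(ii) *If $0<\theta\le\theta_*$ and $\varepsilon>0$, there is a problem in which $x_0$ is not a $\theta$-trap and every $\theta$-trap $x_*$ satisfies $1-\beta(x_0,x_*)<a(\theta)+\varepsilon$.*

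*Both problems are scalar, satisfy (H1)–(H4), and have finitely many cities with at most two jobs each.*

*Proof.* We use the discrete metric, for which (H1)–(H4) are immediate. Write $\langle y,y';p\rangle$ for a city with two jobs $y<y'$, of which $y'$ has probability $p$.

The move from $\langle y,y';p\rangle$ to $\langle y-1,y'-1;p'\rangle$ is blocked exactly when the home sample contains the better job and the other sample contains only the worse one. If $p\le p'\le p+1/N$, this has probability

$$(1-p^s)(p')^r\le\psi(p)+r/N. \tag{3.8}$$

(i) Take the cities $\langle-\nu,N-\nu;\nu/N\rangle$ for $0\le\nu\le N$. The first and the last both offer the job $0$ with probability one, and we identify them. In the resulting cycle each city has a departure that is blocked with probability at most $\theta_*+r/N$. This is less than $\theta$ for large $N$.

(ii) Choose $b\in(p_+,1)$ and $c\in(0,p_-)$ with $b^s(1-c^r)<a(\theta)+\varepsilon$. For $0\le\nu\le N$, put

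$$x_\nu:=\big\langle-2N-\nu,\,-\nu;\ b+(1-b)\nu/N\big\rangle,\qquad x_{N+\nu}:=\big\langle-N-\nu,\,N-\nu;\ c\nu/N\big\rangle.$$

Both descriptions of $x_N$ give the job $-N$ with probability one. By (3.8), each move $x_\nu\to x_{\nu+1}$ is blocked with probability at most $\max\{\psi(b),\psi(c)\}+r/N$, which is less than $\theta$ for large $N$. Hence only $x_{2N}$ can be a $\theta$-trap.

The move from $x_0=\langle-2N,0;b\rangle$ to $x_{2N}=\langle-2N,0;c\rangle$ is worthwhile exactly when all $s$ home jobs equal $0$ and one of the $r$ other jobs equals $-2N$. This has probability $b^s(1-c^r)$. $\square$

In the last example the trap can still be reached by many moves, each blocked with probability less than $\theta$. One might expect this in general. The following example shows that it fails on a compact subset of the line.

**Theorem 3.3. (a lower bound for finite transitions).** *Let $r=s$, $0<\theta\le1/4$, $\lambda\ge1$ and $0<g<\gamma(\theta)$. There is a scalar problem on a compact subset of $\mathbb R$, satisfying (H1)–(H4) and having at most three jobs per city, with the following property. The point $x_0$ is not a $(\theta,\lambda)$-trap, and every finite sequence of moves from $x_0$ to such a trap contains a move that is blocked with probability at least $g$.*

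*Proof.* Let $X=\{2^{-n}:n\ge0\}\cup\{0\}$ with the usual metric, and let $x_0=1$. Since $g-\frac34g^2<\theta$, we may fix $N$ with

$$g(1-g)+\tfrac14g^2(1+1/N)^2<\theta.$$

It suffices to prescribe the law of the minimum of $r$ draws in each city. Taking the $r$-th root of its tail function then gives a job distribution with the same support.

The city $0$ has the single job $0$. Put $c_\kappa:=4\lambda2^{-\kappa}$, and write $n=\kappa N+\nu$ with $0\le\nu<N$. In the city $2^{-n}$, let the minimum be $\lambda2^{-n}+w_n$, where

$$w_n=\begin{cases}-c_\kappa&\text{with probability }g(1-\nu/N),\\ -c_{\kappa+1}&\text{with probability }g\nu/N,\\ 0&\text{with probability }1-g.\end{cases}$$

All jobs tend to $0$ as $n\to\infty$, so (H1)–(H4) hold.

At the cost $\lambda q$, the move from $2^{-n}$ to $2^{-n-1}$ is blocked exactly when $w_{n+1}>w_n$. For every $\nu$, including $\nu=N-1$, this has probability

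$$g(1-g)+g^2\Big(1-\frac\nu N\Big)\frac{\nu+1}{N}<\theta.$$

Thus only the city $0$ can be a $(\theta,\lambda)$-trap. A finite sequence of moves ending there contains a move from some $2^{-n}$ to $0$. That move is blocked whenever $w_n\ne0$, because then $\lambda2^{-n}+w_n<0$. $\square$

To show that $\gamma(\theta)$ is the right constant for small $\theta$, we need a result on infinite chains. In a preordered set $(E,\le)$ we write ${\downarrow}y:=\{y':y'\le y\}$. A set $B$ is a *lower set* if ${\downarrow}y\subseteq B$ for all $y\in B$.

**Proposition 3.3.** *Let $0<\theta\le1/20$. Let $y_0,y_1,\dots$ be independent discrete random elements of a preordered set $E$, with $\mathbb P\{y_{n+1}\not\le y_n\}<\theta$ for all $n$. Put $e(y):=\liminf_n\mathbb P\{y_n\not\le y\}$. Then $\inf_n\mathbb E\,e(y_n)\le\gamma(\theta)$.*

*Proof.* Let $\mu_n$ be the law of $y_n$, let $\gamma=\gamma(\theta)$, and let $\rho$ be the smaller root of $\rho(1-\rho)=\theta$. Then $\rho<1.06\,\theta$. Iterating $\gamma=\theta+\frac34\gamma^2$ gives

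$$\gamma\ge\theta+\tfrac34\theta^2+\theta^3. \tag{3.9}$$

*Step 1: two exceptional sets.* Every lower set $B$ satisfies $\mu_n(B)(1-\mu_{n+1}(B))<\theta$. The iterates of the increasing map $x\mapsto1-\theta/x$ converge to $1-\rho$ from every starting point above $\rho$. Hence, if $\mu_n(B)>\rho$ for one $n$, then $\liminf_n\mu_n(B)\ge1-\rho$.

Consider the lower set $L:=\{y:\mu_n({\downarrow}y)\le\rho\text{ for all }n\}$, and put $l_n:=\mu_n(L)$. Since $l_n(1-\rho)<\theta$, we have $l_n<\rho$. Set

$$l_*:=\liminf_nl_n,\qquad h_*:=\sup_{y\notin L}e(y)\le\rho.$$

Then $\mathbb E\,e(y_n)\le l_n+(1-l_n)h_*$, so we may assume that $l_*+h_*-l_*h_*>\gamma$. Choose $0<\varepsilon\le\theta^2/100$ so small that $l:=\max\{l_*-\varepsilon,0\}$ and $h:=\max\{h_*-\varepsilon,0\}$ satisfy

$$f:=l+h-lh>\gamma.$$

Pick $y^\circ\notin L$ with $e(y^\circ)>h_*-\varepsilon$, and put $U:=E\setminus{\downarrow}y^\circ$ and $h_n:=\mu_n(U)$. For all large $n$ we have $l\le l_n\le1.06\,\theta$ and $h\le h_n\le1.06\,\theta$. Only large indices are considered below.

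Let $g:=\max\{l,h\}$. Let $M:=L$ if $l\ge h$, and $M:=U$ otherwise.

*Step 2: the basic inequality.* We have $y_{n+1}\not\le y_n$ on each of the events

$$\{y_n\in L,\ y_{n+1}\notin L\},\qquad\{y_n\notin U,\ y_{n+1}\in U\},\qquad Z_n:=\{y_n,y_{n+1}\in M,\ y_{n+1}\not\le y_n\}.$$

The event $Z_n$ is disjoint from one of the first two. Its union with that one meets the other only inside $\{y_n\in L,\ y_{n+1}\in U\}$. Therefore

$$K_n+\mathbb P(Z_n)<\theta,\quad\text{where }K_n:=l_n(1-l_{n+1})+(1-h_n)h_{n+1}-l_nh_{n+1}. \tag{3.10}$$

Since $K_n\ge(1-1.59\,\theta)(l_n+h_{n+1})$, we obtain

$$l_n+h_{n+1}\le\theta+1.75\,\theta^2\le1.09\,\theta.$$

By (3.9) and $l+h>\gamma$, the numbers $\delta_n:=l_n-l$ and $\eta_n:=h_n-h$ lie in $[0,\theta^2]$. With $K:=f-l^2-h^2$, expansion gives

$$K_n-K=\delta_n(1-l_{n+1}-h_{n+1})+(1-l-h)\eta_{n+1}-l\delta_{n+1}-\eta_nh_{n+1}\ge-1.09\,\theta^3. \tag{3.11}$$

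Write $g':=\min\{l,h\}$. Then $f=g+g'(1-g)$ and $g\le1/3$, so $f^2\ge g^2+\frac43g'^2$. As $\gamma<f<2/3$,

$$K+\tfrac14g^2=f-\tfrac34g^2-g'^2\ge f-\tfrac34f^2>\theta. \tag{3.12}$$

*Step 3: a lower set that holds a clear majority of $M$ keeps almost half of it.* Let $B$ be a lower set, and put $\tau_n:=\mu_n(M\cap B)$ and $\sigma_n:=\mu_n(M\setminus B)$. We claim that

$$\tau_n\ge\tfrac g2+2\theta^2\quad\Longrightarrow\quad\tau_{n'}\ge w:=\tfrac g2-2\theta^2\ \text{ for all }n'\ge n. \tag{3.13}$$

Note that $w>0$, because $g>\theta/2$. Since $\mathbb P(Z_n)\ge\tau_n\sigma_{n+1}$, (3.10) and (3.12) give

$$K_n+\tau_n\sigma_{n+1}-K-\tfrac14g^2<0. \tag{3.14}$$

Suppose first that $M=L$. Put $c:=2h/l\le2$ and $\Phi_n:=\tau_n-\frac l2+\delta_n-c\eta_n$. By the identity in (3.11), the left side of (3.14) equals

$$\Phi_n\sigma_{n+1}-\tfrac l2\Phi_{n+1}+\delta_n(1-l_{n+1}-h_{n+1}-\sigma_{n+1})+\eta_n(c\sigma_{n+1}-h_{n+1})+\eta_{n+1}(1-l-2h).$$

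Assume that $\Phi_n\ge0\ge\Phi_{n+1}$. The first three terms are then nonnegative. Moreover,

$$\sigma_{n+1}=\tfrac l2+2\delta_{n+1}-c\eta_{n+1}-\Phi_{n+1}\ge\tfrac l2-c\eta_{n+1},$$

so $c\sigma_{n+1}-h_{n+1}\ge-5\eta_{n+1}$. The last two terms thus add up to at least $\eta_{n+1}(1-l-2h-5\eta_n)\ge0$. This contradicts (3.14). Hence $\Phi_n\ge0$ implies $\Phi_{n+1}>0$.

If $M=U$, interchange $n$ with $n+1$, the letter $l$ with $h$, $\delta$ with $\eta$, and $\tau$ with $\sigma$. This leaves (3.14) unchanged. The same computation shows that $\Psi_n:=\sigma_n-\frac h2+\eta_n-\frac{2l}h\delta_n$ cannot satisfy $\Psi_{n+1}\ge0\ge\Psi_n$. Hence $-\Psi_n\ge0$ implies $-\Psi_{n+1}>0$.

In the respective cases, $\Phi_n$ and $-\Psi_n$ differ from $\tau_n-g/2$ by at most $2\theta^2$. This proves (3.13).

*Step 4: conclusion.* Fix a large $n$ with $l_n\le l+2\varepsilon$. Call $y\in M$ *good* if $\mu_{n+1}(M\cap{\downarrow}y)\ge\frac g2+2\theta^2$. Every other $y\in M$ satisfies $\mu_{n+1}(M\setminus{\downarrow}y)\ge w$. So (3.10) gives

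$$w\,\mu_n\{\text{good points}\}\ge wg-(\theta-K_n).$$

If $y$ is good and $y\in L$, then $e(y)\le1-w$ by (3.13).

If $y$ is good and $y\notin L$, then $M=U$. By Step 1 and $3\rho<1$, there is a point $y'\in({\downarrow}y\cap{\downarrow}y^\circ)\setminus L$. The complement of ${\downarrow}y'$ contains the disjoint sets $E\setminus{\downarrow}y$ and $U\cap{\downarrow}y$. By (3.13), $e(y)\le e(y')-w\le h_*-w$.

Thus each good point improves the bound of Step 1 by $w$. Using (3.11) and $l^2+h^2-\frac12g^2\le\frac12(l+h)^2\le0.6\,\theta^2$, we get

$$\begin{aligned}\mathbb E\,e(y_n)&\le f+3\varepsilon-wg+\theta-K_n\\&\le\theta+l^2+h^2-\tfrac12g^2+2g\theta^2+1.09\,\theta^3+3\varepsilon\\&\le\theta+0.63\,\theta^2+3.3\,\theta^3.\end{aligned}$$

For $\theta\le1/20$ this is less than $\gamma$ by (3.9). $\square$

**Theorem 3.4. (EVP with finite transitions).** *Let $r=s$ and $0<\theta\le1/20$, and let (H1)–(H4) hold. For every $\varepsilon>0$, some $(\theta,1+\varepsilon)$-trap can be reached from $x_0$ by a finite, possibly empty, sequence of moves, each blocked with probability at most $\gamma(\theta)+\varepsilon$.*

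*Proof.* Let $R(x)$ consist of $x$ and of all points reachable from $x$ by finitely many moves $z\to z'$ with $z'\ne z$ and $\beta(z,z')<\theta$. Construct $\{x_n\}$ as in (3.4), with $R$ in place of $S$. If the construction stops, its last point is a $\theta$-trap and we are done.

Otherwise, concatenate the moves into a sequence $z_0=x_0,z_1,\dots$. By Proposition 3.1 the sums $T_n:=\sum_{\nu<n}q(z_\nu,z_{\nu+1})$ are bounded. Let $x_*$ and $\pi_n$ be given by (H4) for $\{z_n\}$.

Suppose that $\beta(x_*,u;(1+\varepsilon)d)<\theta$ with $d:=q(x_*,u)>0$. As in (3.6), $\beta(z_n,u;(1+\varepsilon/2)d)<\theta$ for large $n$. Also $q(z_n,u)\le(1+\varepsilon/2)d$ for large $n$. Thus $u\in R(x_N)$ for every $N$, and the choice of the $x_N$ gives $v(u)\ge\lim_nv(z_n)$. On the other hand, Proposition 3.1 gives $v(u)+d\le\lim_nv(z_n)$. This contradiction shows that $x_*$ is a $(\theta,1+\varepsilon)$-trap.

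It remains to find a last move. On the pairs $(n,B)$ with $B\subseteq Y$, define

$$(n',B')\le(n,B)\iff n'\ge n\ \text{ and }\ B\subseteq B'+(T_{n'}-T_n)k+\mathscr D(z_n).$$

This is a preorder, because the sets $\mathscr D(z_n)$ decrease. Since $r=s$, Proposition 3.3 applies to $y_n:=(n,F(z_n,\mathbf j_n))$ with independent samples $\mathbf j_n$. Choose $N$ with $\mathbb E\,e(y_N)\le\gamma(\theta)+\varepsilon$.

Let $\eta>0$. For large $n$ we have $T_n-T_N\ge q(z_N,x_*)-\eta$. Hence, for every $B\subseteq Y$,

$$\mathbb P\{B\not\subseteq F(x_*,\mathbf j)+(q(z_N,x_*)-2\eta)k+\mathscr D(z_N)\}\le\mathbb P\{y_n\not\le(N,B)\}+r\pi_n(\eta).$$

Take the lower limit in $n$, let $\eta\downarrow0$ using (3.1), and average over $B=F(z_N,\mathbf i)$. This gives $\beta(z_N,x_*)\le\mathbb E\,e(y_N)$. The required sequence is $z_0,\dots,z_N,x_*$, with the last move omitted if $z_N=x_*$. $\square$

**Remark 3.1. (scope of the optimality statements).** (a) Theorems 3.1 and 3.2 settle the problem of one move for all $r$, $s$ and $\theta$. Since the examples are scalar, neither several criteria nor a variable domination structure satisfying the standing assumptions causes any further loss.

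(b) Theorems 3.3 and 3.4 match for $r=s$ and $\theta\le1/20$. We have not determined whether the bound of Theorem 3.3 is exact for $1/20<\theta\le1/4$.

(c) Independence cannot be dropped. In the cycle of Theorem 3.2(i), let $r=s=1$, let city $\nu$ offer its worse job for the labels $j<\nu/N$ in $[0,1]$, and use the same label in both cities. Each move of the cycle is then blocked with probability $1/N$.

**Remark 3.2. (comparison with the deterministic principle).** If $F$ does not depend on $j$, then $\beta$ takes only the values $0$ and $1$, and the conclusions of Theorem 3.1 are those of [2, Theorem 3.1]. Assumptions (H2)–(H4) then correspond to the conditions used there, with $X$ in the role of the level set $W_0$.

In (H1) we require closedness of $F(u,j)+\mathscr D(x)$ rather than of $\mathscr D(x)$. This is what the passage to the limit in [2, Proposition 3.2] uses, and it cannot be omitted from our theorem. Indeed, take $X=[0,1]$, $x_0=1$, $k=1$, $\mathscr D\equiv\mathbb R_+$, $F(x)=\{x\}$ for $x>0$, and $F(0)=(0,1]$. The only trap is $0$, and the move from $1$ to $0$ is not worthwhile.

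## 4. APPLICATIONS TO CHANGING JOBS

**4.1. The model.** As in [2, Section 4.3], let $F(x,j)=\{f(j,x)\}$, where $f(j,x)\in\mathbb R^d_+$ lists the pains of job $j$ in city $x$, and each city has at most countably many jobs. Let $A=\mathscr D(x)=\mathbb R^d_+$, and let $k$ have positive coordinates. Then (H1)–(H3) hold. If $X$ is forward-complete and every coordinate of every $f(j,\cdot)$ is forward-lower-semicontinuous, then (H4) follows from dominated convergence.

**4.2. A robust trap may be left with probability close to one.** Take two cities at distance one, with a single kind of pain. City $x_0$ offers the pain $0$ with probability $\eta$ and the pain $3$ otherwise. City $u$ offers only the pain $1$.

When whole lists are compared, $x_0$ is the only trap. Yet $\beta(x_0,u)=1-(1-\eta)^s$ tends to $0$ with $\eta$. A uniform probability therefore cannot be attached to the traps of [2], and in general another city has to be selected.

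**4.3. What a worker can be guaranteed.** Under the assumptions of 4.1, the best blocking probability $\theta_*$ and the best guaranteed probability $a(\theta_*)$ of a worthwhile move to a $\theta_*$-trap are as follows.

| Jobs drawn at home | Jobs drawn elsewhere | $\theta_*$ | $a(\theta_*)$ |
|---|---|---|---|
| $s$ | $s$ | $1/4$ | $1/4$ |
| $1$ | $2$ | $4/27$ | $10/27$ |
| $1$ | $r\to\infty$ | $\sim1/(er)$ | $\to1-1/e$ |

Both numbers depend only on the ratio $r/s$. A worker who holds one job and searches ever more widely elsewhere has no positive guarantee in the limit, so for him "some probability" cannot be improved. A worker who searches both cities equally always has a city from which each departure is blocked at least one time in four. At that level, no finite career plan can guarantee that each of its moves is worthwhile with probability above $2/3$.
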